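# A COMPARISON OF POSTERIOR AND PSEUDO-POSTERIOR CONVERGENCE RATES WITH APPLICATION TO NORMAL MIXTURES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raising the likelihood to a power $\alpha<1$ weakens the known sufficient conditions for convergence. We ask whether the resulting pseudo-posterior inherits the actual rate of the posterior, for the same prior and a fixed sampling distribution. In any dominated model, its squared Hellinger risk is at most an explicit multiple of the Kullback-Leibler risk of the posterior based on fewer than $\alpha n$ observations. Under a moment condition on the likelihood ratios charged by the posterior, a Kullback-Leibler rate $\varepsilon_n^2$ yields the Hellinger rate $\varepsilon_n$ uniformly as $\alpha$ approaches one. The two distributions then merge in total variation if $(1-\alpha_n)n\varepsilon_n^2\to0$. Here $n\varepsilon_n^2$ is assumed non-decreasing. A Hellinger rate for the posterior is enough when log-likelihood ratios are bounded. It is also enough for normal location mixtures with scale bounded away from zero and compactly supported true mixing distribution. In these models one prior concentration condition is necessary and sufficient for a rate at fixed $\alpha<1$, and necessary at $\alpha=1$. Examples show that neither the Kullback-Leibler hypothesis nor the moment condition can be dropped, and that the merging threshold is sharp.

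## 1. Introduction

Consider independent observations $X_1,\ldots,X_n$ with common law $P_0\in\mathcal F$. Here $\mathcal F$ is the set of laws $P$ on a Polish space having a density $f_P$ with respect to a $\sigma$-finite measure $\lambda$. Densities are taken jointly measurable, and $f_0$ is that of $P_0$. We abbreviate the Hellinger distance and the Kullback-Leibler divergence from $P_0$ as

$$d(P)=\Big\{\int(\sqrt{f_P}-\sqrt{f_0})^2\,\mathrm d\lambda\Big\}^{1/2},\qquad K(P)=\int f_0\ln\frac{f_0}{f_P}\,\mathrm d\lambda .$$

Recall that $d_{TV}(P_0,P)^2\le d(P)^2\le K(P)$. Let $H_\varepsilon=\{d<\varepsilon\}$. For a prior $\pi$ on $\mathcal F$, write $P_0\in\mathcal S_K$ if $\pi(K<\eta)>0$ for all $\eta>0$.

Put $r_P=f_P/f_0$ and $R_n(P)=\prod_{i\le n}r_P(X_i)$. For $\alpha>0$, the pseudo-posterior is

$$Q_n^\alpha(A)=\frac1{Z_n(\alpha)}\int_AR_n^\alpha\,\mathrm d\pi,\qquad Z_n(\alpha)=\int R_n^\alpha\,\mathrm d\pi ,$$

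and $\pi_n=Q_n^1$ is the posterior. We assume throughout that $\pi(K<\infty)>0$. Then $Z_n(\alpha)$ is almost surely positive, and almost surely finite if $\alpha\le1$. When $Z_n(\alpha)=\infty$ we set $Q_n^\alpha=0$.

Limits of random quantities are in $P_0$-probability. A sequence of random distributions *has rate* $\varepsilon_n$ if the mass it gives to $H_{M_n\varepsilon_n}$ tends to one whenever $M_n\to\infty$. A positive sequence $\varepsilon_n\to0$ is *regular* if $n\varepsilon_n^2$ is non-decreasing.

Walker and Hjort (2001) proved consistency of $Q_n^{1/2}$ at every $P_0\in\mathcal S_K$. Scricciolo (2001) extended this to all $\alpha<1$, considered powers $\alpha_n\to1$, and asserted that $Q_n^{\alpha_n}$ is never slower than the posterior. The argument for that assertion, in her Remark 2, compares two upper bounds. It leaves open a question about the distributions themselves. *If all we know is that the posterior has a certain rate, must the pseudo-posterior have it too?*

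Later work has improved the upper bounds. Zhang (2006) and Bhattacharya *et al.* (2019) bound the risk of $Q_n^\alpha$ through the prior mass of Kullback-Leibler neighborhoods. Localization removes a logarithmic factor from such bounds, see Zhang (2006), Catoni (2007) and Khribch and Alquier (2024). The last authors assume that the Kullback-Leibler and Rényi divergences are equivalent on the model. As $\alpha_n\to1$, Hellinger rates obtained from prior mass deteriorate by a factor $(1-\alpha_n)^{-1/2}$. L'Huillier *et al.* (2023) remove this factor using testing and entropy conditions like those of Ghosal *et al.* (2000). All these results start from conditions on the prior. We know of none that starts from the convergence of the posterior.

The answer depends on how that convergence is measured. For fixed $\alpha<1$ and regular rates, it is positive in every model if the posterior converges in Kullback-Leibler divergence. It is negative in general if the posterior converges only in Hellinger distance: the posterior can have rate $n^{-1/2}$ while every $Q_n^\alpha$ has an arbitrarily slow polynomial rate.

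For $\alpha_n\to1$ the upper tail of $r_P$ also matters. Under a moment condition, rates are inherited uniformly in the power. Without it, $Q_n^{\alpha_n}$ can be inconsistent although $Q_n^\alpha$ converges at a polynomial rate for every fixed $\alpha\in(0,1]$.

Section 2 gives a finite-sample comparison. Section 3 treats rates and total variation, and Section 4 shows that prior concentration is necessary. Normal mixtures are considered in Section 5, sharpness in Section 6, and remaining questions in Section 7. The appendices contain the proofs for Sections 5 and 6.

## 2. A comparison inequality

For $S\subseteq\{1,\ldots,n\}$, let $R_S$, $Z_S(\beta)$ and $Q_S^\beta$ be computed from $(X_i)_{i\in S}$ alone. A power of the likelihood is a geometric mean of subsample likelihoods, a fact familiar from fractional Bayes factors, see De Santis and Spezzaferri (1997). We use a variant that leaves a positive power on the observations outside each subsample.

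We need the standard bound

$$\mathrm E_0\,r_P(X_1)^\gamma\le1-\min\{\gamma,1-\gamma\}\,d(P)^2,\qquad 0<\gamma<1. \tag{2.1}$$

It follows by bounding $r^\gamma$ by a weighted arithmetic mean of $1$ and $\sqrt r$, or of $\sqrt r$ and $r$.

**Lemma 2.1.** *Let $0<\alpha<1\le\beta$. Let $S_1,\ldots,S_k$ be subsets of $\{1,\ldots,n\}$ such that each index lies in at most $ck$ of them, where $c\beta<\alpha$. Put $\Lambda=n\min\{\alpha-c\beta,1-\alpha\}$. There is a random variable $W\ge0$ with $\mathrm E_0W\le1$ such that, whenever all $Z_{S_j}(\beta)$ are finite,*

$$\int e^{\Lambda d^2}R_n^\alpha\,\mathrm d\pi\le W\prod_{j=1}^kZ_{S_j}(\beta)^{1/k}.$$

*Proof.* Let $c_i\le c$ be the fraction of the sets containing $i$. Put $\gamma_i=(\alpha-c_i\beta)/(1-c_i)$ and $b_i=\min\{\gamma_i,1-\gamma_i\}$. Since

$$(1-c_i)\gamma_i\ge\alpha-c\beta,\qquad(1-c_i)(1-\gamma_i)=1-\alpha+c_i(\beta-1)\ge1-\alpha,$$

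we have $\gamma_i\in(0,1)$ and $\sum_i(1-c_i)b_i\ge\Lambda$. Define

$$T_j(P)=\prod_{i\notin S_j}r_P(X_i)^{\gamma_i}e^{b_id(P)^2},\qquad W_j=\int T_j\,\mathrm dQ_{S_j}^\beta .$$

By (2.1), $\mathrm E_0T_j(P)\le1$. As $T_j$ and $Q^\beta_{S_j}$ depend on disjoint sets of observations, $\mathrm E_0W_j\le1$.

Because $c_i\beta+(1-c_i)\gamma_i=\alpha$,

$$e^{\Lambda d^2}R_n^\alpha\le\prod_j(R_{S_j}^\beta T_j)^{1/k}.$$

By Hölder's inequality, the $\pi$-integral of the right-hand side is at most $\prod_j\{Z_{S_j}(\beta)W_j\}^{1/k}$. Take $W=k^{-1}\sum_jW_j$, which dominates the geometric mean of the $W_j$. □

**Theorem 2.2.** *Let $0<\alpha<1$ and let $m$ be an integer with $0\le m<\alpha n$. Then*

$$\min\{\alpha n-m,(1-\alpha)n\}\;\mathrm E_0\!\int d^2\,\mathrm dQ_n^\alpha\;\le\;-\mathrm E_0\ln\int e^{-\alpha nK}\,\mathrm d\pi_m\;\le\;\alpha n\,\mathrm E_0\!\int K\,\mathrm d\pi_m .$$

*Proof.* The second inequality is Jensen's. For the first, apply Lemma 2.1 with $\beta=1$ and $c=m/n$ to the $n$ cyclic shifts of $\{1,\ldots,m\}$. Put

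$$p=\int e^{-\alpha nK}\mathrm d\pi,\qquad \mathrm d\nu=p^{-1}e^{-\alpha nK}\mathrm d\pi,$$

$$A_j=\int R_{S_j}\mathrm d\nu,\qquad V_j=\int e^{-\alpha nK}\mathrm dQ^1_{S_j}.$$

Then $Z_{S_j}(1)=pA_j/V_j$ and $\mathrm E_0A_j\le1$. By Jensen's inequality,

$$Z_n(\alpha)\ge pe^{\alpha U},\qquad U=\int(\ln R_n+nK)\,\mathrm d\nu .$$

Since $\mathrm E_0|\ln R_n|\le nK+2$ and $\int K\,\mathrm d\nu<\infty$, Fubini's theorem gives $\mathrm E_0U=0$.

The prior mass $p$ cancels when the bound of Lemma 2.1 is divided by $Z_n(\alpha)$. Using $\ln x\le x-1$, we obtain

$$\Lambda\int d^2\,\mathrm dQ_n^\alpha\le\ln\int e^{\Lambda d^2}\mathrm dQ_n^\alpha\le W-1+\frac1n\sum_{j=1}^n(A_j-1-\ln V_j)-\alpha U .$$

Take expectations, noting that each $V_j$ has the law of $\int e^{-\alpha nK}\mathrm d\pi_m$. □

For $m=0$ the first inequality is the Hellinger form of Corollary 3.1 of Zhang (2006). The theorem says that the prior in that bound may be replaced by the posterior. For example,

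$$\mathrm E_0\int d^2\,\mathrm dQ_{4m}^{1/2}\le2\,\mathrm E_0\int K\,\mathrm d\pi_m,\qquad m\ge1 .$$

By convexity, the same bounds hold for the squared Hellinger risk of the estimator $\int f_P\,\mathrm dQ_n^\alpha(P)$.

*Remark 1.* The fraction $\alpha$ of the sample cannot be increased. Let $r_{P_1}=e^{-1}$, the remaining mass of $P_1$ lying on a $P_0$-null set. For $\theta>\alpha$, give $P_1$ prior odds $e^{(\alpha+\theta)n/2}$ against $P_0$. Then $\int K\,\mathrm d\pi_{\lfloor\theta n\rfloor}$ is exponentially small, whereas $Q_n^\alpha(\{P_1\})\to1$.

## 3. Convergence rate of $Q_n^{\alpha_n}$

Theorem 2.2 degenerates as $\alpha\to1$. To reach that endpoint we control large likelihood ratios on the set where the posterior concentrates.

**Definition 3.1.** Let $t>0$ and $q\ge1$. A set $B\subseteq\mathcal F$ is *$(t,q)$-small* if there is a function $w\ge1$ with $\mathrm E_0\ln w(X_1)\le t$ such that

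$$K(P)\le t,\qquad \mathrm E_0\{r_P(X_1)/w(X_1)\}^q\le e^t,\qquad P\in B .$$

A model $\mathcal M\subseteq\mathcal F$ is *tame* at $P_0$ if, for each $q\ge1$, there are $L,\varepsilon_0>0$ such that $\mathcal M\cap H_\varepsilon$ is $(L\varepsilon^2,q)$-small for all $\varepsilon\le\varepsilon_0$.

For $q=1$, smallness just means $K\le t$. A model on which $|\ln r_P|$ is uniformly bounded $P_0$-almost surely is tame, with $w=1$. Indeed, $r-1-\ln r$ and $r^q-1-q(r-1)$ are then bounded by multiples of $(\sqrt r-1)^2$. The function $w$ will be needed for normal mixtures.

We use the following form of the usual lower bound on the denominator. If $\pi(B)>0$ and $K\le t$ on $B$, then

$$Z_n(\alpha)\ge\pi(B)e^{-\alpha Y}\quad\text{for all }\alpha>0,\qquad\text{with } Y\ge0,\quad\mathrm E_0Y\le nt+1. \tag{3.1}$$

To see this, let $Y$ be the $\pi$-average of $(\ln R_n)^-$ over $B$. Apply Jensen's inequality and note that $\mathrm E_0(\ln R_n)^-=nK+\mathrm E_0(\ln R_n)^+\le nK+1$.

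### 3.1. Main results

We compare $Q_n^\alpha$ with $Q_n^\beta$ for any $\beta\ge1$. The posterior is the case $\beta=1$. In the next theorem the prior may depend on $n$, provided the same prior is used at sample sizes $m$ and $n$.

**Theorem 3.2.** *Fix $0<a<1\le\beta\le q$ and an integer $k>\beta/a$, and put $m=\lfloor n/k\rfloor$. Let $nt_n\ge1$, and let $B_n$ be $(t_n,q)$-small sets with $Q_m^\beta(B_n)\to1$.*

*(i) For every sequence $\alpha_n\in[a,1)$, $Q_n^{\alpha_n}$ has rate $\{t_n/(1-\alpha_n)\}^{1/2}$.*

*Suppose in addition that $q>\beta$ and $Q_n^\beta(B_n)\to1$. Then:*

*(ii) For every $M_n\to\infty$, $\ \sup_{a\le\alpha\le\beta}Q_n^\alpha(d^2\ge M_nt_n)\to0$.*

*(iii) If $\alpha_n\in[a,\beta]$ and $(\beta-\alpha_n)nt_n\to0$, then $d_{TV}(Q_n^{\alpha_n},Q_n^\beta)\to0$.*

*Proof.* Write $N=nt_n$ and $p=\pi(B_n)$, which is positive for large $n$. Let $w$ be the function associated with $B_n$. For $0<u\le q$ we have $\mathrm E_0(r_P/w)^u\le e^{t_n}$ on $B_n$, and $\sum_{i\le n}\ln w(X_i)=O_P(N)$. Markov's inequality therefore gives, for non-random $S\subseteq\{1,\ldots,n\}$,

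$$\int_{B_n}R_S^u\,\mathrm d\pi\le p\,e^{O_P(N)}. \tag{3.2}$$

Take disjoint sets $S_1,\ldots,S_k$ of size $m$. With probability tending to one, $Q_{S_j}^\beta(B_n)\ge1/2$ for all $j$. Hence (3.2) gives $Z_{S_j}(\beta)\le pe^{O_P(N)}$. Put $b=a-\beta/k\in(0,1)$. For any sequence $\alpha_n\in[a,1)$, Lemma 2.1 with $c=1/k$ yields

$$\int\exp\{b(1-\alpha_n)nd^2\}R_n^{\alpha_n}\,\mathrm d\pi\le p\,e^{O_P(N)}. \tag{3.3}$$

Dividing by (3.1),

$$Q_n^{\alpha_n}\big(d^2\ge M_nt_n/(1-\alpha_n)\big)\le\exp\{O_P(N)-bM_nN\}\to0 ,$$

which proves (i).

For (ii), put $\tau=\exp\{M_n^{1/2}N\}$. By (3.1) and (3.2),

$$Q_n^\beta(R_n>\tau)\le Q_n^\beta(B_n^c)+\tau^{-(q-\beta)}\frac{\int_{B_n}R_n^q\,\mathrm d\pi}{Z_n(\beta)}\to0. \tag{3.4}$$

Work on the event $Z_n(\beta)<\infty$, whose probability tends to one, and let $\alpha\in[a,\beta]$. We have $R_n^\alpha\le\tau^{\alpha-\beta}R_n^\beta$ on $\{R_n>\tau\}$, with the reverse inequality on the complement. It follows that $Q_n^\alpha(R_n>\tau)\le Q_n^\beta(R_n>\tau)$.

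On $\{R_n\le\tau\}$ we have $R_n^\alpha\le\tau^\beta R_n^a$. Using (3.3) at the power $a$, together with (3.1),

$$\sup_{a\le\alpha\le\beta}Q_n^\alpha(d^2\ge M_nt_n)\le Q_n^\beta(R_n>\tau)+\exp\{O_P(N)+\beta M_n^{1/2}N-b(1-a)M_nN\}.$$

Both terms tend to zero.

For (iii), put $\delta=\beta-\alpha_n$ and let $M_n\to\infty$ so slowly that $\delta\ln\tau\to0$. Convexity of $\ln Z_n(\cdot)$, (3.1) and (3.3) give

$$\frac{Z_n(\alpha_n)}{Z_n(\beta)}\le\Big\{\frac{Z_n(a)}{Z_n(\beta)}\Big\}^{\delta/(\beta-a)}\le e^{\delta O_P(N)}.$$

Hence, uniformly on $\{0<R_n\le\tau\}$,

$$\frac{\mathrm dQ_n^{\alpha_n}}{\mathrm dQ_n^\beta}=R_n^{-\delta}\frac{Z_n(\beta)}{Z_n(\alpha_n)}\ge1-o_P(1).$$

The total variation distance equals $\int(1-\mathrm dQ_n^{\alpha_n}/\mathrm dQ_n^\beta)^+\mathrm dQ_n^\beta$, so (3.4) completes the proof. □

From now on the prior does not depend on $n$.

**Corollary 3.3.** *Let $\varepsilon_n$ be regular.*

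*(i) If $\pi_n(K<M_n\varepsilon_n^2)\to1$ for every $M_n\to\infty$, then $Q_n^\alpha$ has rate $\varepsilon_n$ for every $\alpha\in(0,1)$.*

*(ii) Let $\beta\ge1$. Suppose that $Q_n^\beta$ has rate $\varepsilon_n$ and that $Q_n^\beta(\mathcal M)\to1$ for a tame model $\mathcal M$. Then, for each $a\in(0,1)$, $Q_n^\alpha$ has rate $\varepsilon_n$ uniformly in $\alpha\in[a,\beta]$. Moreover, $d_{TV}(Q_n^{\alpha_n},Q_n^\beta)\to0$ whenever $\alpha_n\in[a,\beta]$ and $(\beta-\alpha_n)n\varepsilon_n^2\to0$.*

*Proof.* Regularity gives $\varepsilon_{\lfloor n/k\rfloor}=O(\varepsilon_n)$ and $1/n=O(\varepsilon_n^2)$. It suffices to consider $M_n\to\infty$ with $M_n\varepsilon_n\to0$.

For (i), apply Theorem 3.2(i) with $q=\beta=1$, $t_n=M_n\varepsilon_n^2$ and $B_n=\{K\le t_n\}$. For (ii), apply Theorem 3.2(ii) with $q=\beta+1$, $t_n=LM_n\varepsilon_n^2$ and $B_n=\mathcal M\cap\{d^2<M_n\varepsilon_n^2\}$. In both cases $M_n^2\varepsilon_n^2/t_n\to\infty$, which gives the rate. For the last assertion, take $M_n$ so slowly increasing that $(\beta-\alpha_n)nt_n\to0$. □

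Because the rate in (ii) is uniform, it also holds for any power in $[a,\beta]$ chosen from the data.

## 4. Necessity of prior concentration

Let $D$ stand for $K$ or $d^2$. For $z>0$ define

$$G_D(z)=\int e^{-zD}\,\mathrm d\pi,\qquad g_D(z)=\frac1{G_D(z)}\int_{\{D<\infty\}}De^{-zD}\,\mathrm d\pi .$$

The function $-\ln G_D$ is concave with derivative $g_D$, so $g_D$ is non-increasing. Markov's inequality under the law proportional to $e^{-zD}\pi$ gives

$$G_D(z)\le2\pi(D<v)\qquad\text{for }v>2g_D(z). \tag{4.1}$$

Bounds on $g_K$ serve as sufficient conditions in Khribch and Alquier (2024), following Catoni (2007). We show that such bounds are necessary. The first step is the known fact that sets of very small relative prior mass receive little posterior mass. Castillo (2008) used this fact to obtain lower bounds for Gaussian priors.

**Theorem 4.1.** *Let $\varepsilon_n$ be regular and $\alpha\in(0,1]$. Take either $D=K$, with no condition on the model, or $D=d^2$, with $\pi$ carried by a tame model. Suppose that $Q_n^\alpha(D<M_n\varepsilon_n^2)\to1$ for every $M_n\to\infty$. Then $g_D(n)=O(\varepsilon_n^2)$ and, for some $C$ and all large $n$,*

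$$\pi(D<C\varepsilon_n^2)\ge\exp\Big\{-C\sum_{i\le n}\varepsilon_i^2\Big\}. \tag{4.2}$$

*Proof.* In either case there are $L\ge1$ and $v_0>0$ such that, for $v\le v_0$, $K\le Lv$ holds $\pi$-almost everywhere on $\{D<v\}$.

There is an $M$ such that, for all large $n$, the event $Q_n^\alpha(D<M\varepsilon_n^2)\ge1/2$ has probability at least $3/4$. Otherwise a diagonal choice of $M_n$ would contradict the hypothesis. In particular, $p_n=\pi(D<M\varepsilon_n^2)>0$, and so $\pi(D<v)>0$ for all $v>0$.

Fix $v\le v_0$. By Markov's inequality and (3.1), each of the events

$$\int_{\{D<M\varepsilon_n^2\}}R_n^\alpha\,\mathrm d\pi\le4p_n,\qquad Z_n(\alpha)\ge\pi(D<v)e^{-4(Lnv+1)}$$

also has probability at least $3/4$. The three events intersect, whence

$$\pi(D<v)\le C_1p_ne^{4Lnv}.$$

With $C_1=8e^4/\pi(D<v_0)$, this inequality holds for all $v>0$. For $z=8Ln$ it gives

$$G_D(z)=\int_0^\infty ze^{-zv}\pi(D<v)\,\mathrm dv\le2C_1p_n .$$

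Also $G_D(2z)\ge p_ne^{-2zM\varepsilon_n^2}$. By concavity,

$$z\,g_D(2z)\le\ln\frac{G_D(z)}{G_D(2z)}\le\ln(2C_1)+2zM\varepsilon_n^2 .$$

Thus $g_D(16Ln)=O(\varepsilon_n^2)$. Monotonicity of $g_D$ and regularity of $\varepsilon_n$ give $g_D(n)=O(\varepsilon_n^2)$.

Finally, $-\ln G_D(n)\le-\ln G_D(1)+\sum_{i=1}^{n-1}g_D(i)$, and (4.2) follows from (4.1). □

**Theorem 4.2.** *Let $\pi$ be carried by a tame model and let $\varepsilon_n$ be regular. The following are equivalent:*

*(a) $Q_n^\alpha$ has rate $\varepsilon_n$ for some $\alpha>0$;*

*(b) $Q_n^\alpha$ has rate $\varepsilon_n$ for every $\alpha\in(0,1)$;*

*(c) $g_{d^2}(n)=O(\varepsilon_n^2)$.*

*If $\sum_{i\le n}\varepsilon_i^2=O(n\varepsilon_n^2)$, they are also equivalent to:*

*(d) $\pi(H_{C\varepsilon_n})\ge e^{-Cn\varepsilon_n^2}$ for some $C$ and all large $n$.*

*Proof.* Clearly (b) implies (a). Under (a), Corollary 3.3(ii) allows us to assume $\alpha\le1$, and Theorem 4.1 gives (c).

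Assume (c), fix $\alpha\in(0,1)$, and put $z=n\min\{\alpha,1-\alpha\}/2$. By regularity, $g_{d^2}(z)=O(\varepsilon_n^2)$. From (2.1) and (4.1), for a suitable $C$,

$$\mathrm E_0\int_{H^c_{M_n\varepsilon_n}}R_n^\alpha\,\mathrm d\pi\le e^{-zM_n^2\varepsilon_n^2}G_{d^2}(z)\le2e^{-zM_n^2\varepsilon_n^2}\pi(H_{C\varepsilon_n}).$$

Tameness and (3.1) give $Z_n(\alpha)\ge\pi(H_{C\varepsilon_n})e^{-O_P(n\varepsilon_n^2)}$, and (b) follows.

Condition (d) implies (c), because $ng_{d^2}(n)\le-\ln G_{d^2}(n)\le(C+C^2)n\varepsilon_n^2$. Under the summability assumption, (b) implies (d) by (4.2). □

The implications from (d) to (c) to (b) are known localization arguments; the contribution here is the converse. In tame models, the prior mass condition of Ghosal *et al.* (2000), in the form (d), is thus necessary for the posterior to have rate $n^{-b}$ with $0<b<1/2$. By Corollary 3.3, the powers attaining a given regular rate in such a model form either the empty set or an interval containing $(0,1)$.

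*Remark 2.* For rates $n^{-b}$ with $b<1/2$, (4.2) and the known prior mass bounds give a second proof of Corollary 3.3(i). That route loses a logarithm near the rate $n^{-1/2}$, and it does not give the uniformity in Theorem 3.2.

## 5. Location mixtures of normal densities

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and $f_{F,\sigma}=\phi_\sigma*F$. For $\sigma_1>0$, let $\mathcal M_{\sigma_1}$ consist of all $f_{F,\sigma}$ with $\sigma\ge\sigma_1$ and $F$ any distribution on $\mathbb R$.

Likelihood ratios in this model are unbounded. Their moments of every order $q>1$ can be infinite arbitrarily close to $P_0$. Nevertheless the following holds.

**Lemma 5.1.** *If $f_0=f_{F_0,\sigma_0}$ with $F_0$ compactly supported, then $\mathcal M_{\sigma_1}$ is tame at $P_0$.*

*Proof.* See Appendix A. □

The comparison of $K$ with $d^2$ in Ghosal and van der Vaart (2001) carries a logarithmic factor. Jia *et al.* (2023) removed it for compactly supported mixing distributions with a common scale. We adapt their idea of controlling the growth of the log-likelihood ratio, and add an envelope for its upper tail.

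**Theorem 5.2.** *Let $f_0$ be as in Lemma 5.1, let $(F,\sigma)$ have any prior under which $\sigma\ge\sigma_1$, and let $\varepsilon_n$ be regular.*

*(i) For each $\alpha\in(0,1)$, $Q_n^\alpha$ has rate $\varepsilon_n$ if and only if $g_{d^2}(n)=O(\varepsilon_n^2)$.*

*(ii) If the posterior has rate $\varepsilon_n$, so has $Q_n^{\alpha_n}$ for every sequence $\alpha_n\le1$ bounded away from zero. If also $(1-\alpha_n)n\varepsilon_n^2\to0$, then $d_{TV}(Q_n^{\alpha_n},\pi_n)\to0$.*

*Part (ii) remains true for a prior on $\sigma\in(0,\infty)$, provided $\pi_n(\sigma\ge\sigma_1)\to1$.*

*Proof.* Combine Lemma 5.1 with Theorem 4.2 and Corollary 3.3(ii). □

In this model the comparison asserted by Scricciolo (2001) therefore holds, with no logarithmic loss and no tail condition on the mixing prior. Her Theorem 3.1 gives total variation convergence as $\alpha\to1$ for fixed $n$, and (ii) says how fast is enough when $n$ grows. For instance, if a Dirichlet mixture posterior as above has rate $n^{-1/2}\ln n$, then $1-\alpha_n=o((\ln n)^{-2})$ suffices.

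## 6. Sharpness of the conditions

Fix $s\in(0,1)$. In each result the prior does not depend on $n$, and $P_0\in\mathcal S_K$. The proofs are in Appendix B.

The first result shows that $K$ cannot be replaced by $d^2$ in Theorem 2.2 or Corollary 3.3(i).

**Theorem 6.1.** *There are $P_0$ and $\pi$ such that*

$$\mathrm E_0\int d^2\,\mathrm d\pi_n=O(n^{-1}),\qquad\mathrm E_0\int K\,\mathrm d\pi_n=O(n^{-s}),$$

*while, for every $\alpha\in(0,1)$, $\mathrm E_0\int d^2\,\mathrm dQ_n^\alpha\asymp n^{-s}$ and $Q_n^\alpha$ has no rate of order $o(n^{-s/2})$.*

Next, the factor $1-\alpha_n$ in Theorem 3.2(i) cannot be improved, even though the posterior itself converges.

**Theorem 6.2.** *For every sequence $\alpha_n\in(0,1)$ tending to one, there are $P_0$, $\pi$ and constants $c,C>0$ such that $\pi_n(K\le Cn^{-s})\to1$, while along the powers of two*

$$Q_n^{\alpha_n}\Big(d^2\ge c\min\Big\{1,\frac{n^{-s}}{1-\alpha_n}\Big\}\Big)\to1 .$$

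If $1-\alpha_n=O(n^{-s})$, this pseudo-posterior is inconsistent. Yet by Corollary 3.3(i), every fixed power in $(0,1]$ has rate $n^{-s/2}$.

*Remark 3.* Theorem 4.2 of Scricciolo (2001) asserts consistency at every $P_0\in\mathcal S_K$ for all sequences $\alpha_n\to1$, so it needs a further hypothesis. Its proof uses inequality (4.3) of that paper, which fails near $\alpha=1$ because the Hellinger integral of two equivalent laws tends to one.

Finally, the threshold for merging is exact.

**Theorem 6.3.** *There are $P_0$ and $\pi$, with $|\ln r_P|$ uniformly bounded, such that the posterior has rate $n^{-s/2}$ and, for sequences $\alpha_n\in[1/2,1]$,*

$$d_{TV}(Q_n^{\alpha_n},\pi_n)\to0\quad\text{if and only if}\quad(1-\alpha_n)n^{1-s}\to0 .$$

## 7. Discussion

The two tails of the likelihood ratio play different roles. Very small values of $r_P$ can make a fixed power $\alpha<1$ slower than the posterior, and Kullback-Leibler convergence of the posterior rules this out. Given such convergence, very large values of $r_P$ can still do harm as $\alpha_n\to1$. A moment of any order above one prevents that.

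Our rate statements hold in probability, and we have not obtained almost sure versions. We also leave open whether Theorem 5.2(ii) holds when the posterior keeps mass on scales tending to zero.

## Appendix A. Results on mixture models

*Proof of Lemma 5.1.* Constants depend only on $f_0$, $\sigma_1$ and $q$. Let $F_0$ be carried by $[-k_0,k_0]$. Let $P$ have density $f=f_{F,\sigma}\in\mathcal M_{\sigma_1}$, and put $r=f/f_0$ and $u=-\ln r$.

Write $\theta$ for the latent location. Differentiation gives

$$(\ln f_{F,\sigma})'(x)=\frac{\mathrm E(\theta\mid x)-x}{\sigma^2},\qquad(\ln f_{F,\sigma})''(x)=\frac{\mathrm{Var}(\theta\mid x)}{\sigma^4}-\frac1{\sigma^2}.$$

Hence

$$u''\le A,\qquad A=\sigma_1^{-2}+k_0^2\sigma_0^{-4}. \tag{A.1}$$

Let $\Psi(x)=P_0((x,\infty))$ and let $h=f_0/\Psi$ be the hazard rate. If $y\ge x>k_0$, then $(\ln f_0)'(y)\le-(x-k_0)/\sigma_0^2$. Integrating gives $h(x)\ge(x-k_0)/\sigma_0^2$. Since $h$ is positive and continuous,

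$$h(x)\ge c(1+|x|),\qquad x\ge-2. \tag{A.2}$$

*Bound on $K$.* We have

$$K=\int f_0(u+e^{-u}-1),\qquad d^2=\int f_0(1-e^{-u/2})^2 .$$

On $\{u\le1\}$ the first integrand is at most a constant times the second. Also $P_0(|u|>1)\le Cd^2$. To obtain $K\le Cd^2$ it therefore suffices to prove

$$\int_{\{u>1\}}f_0u\le C\,P_0(u>1). \tag{A.3}$$

If $d\le\varepsilon_0$ with $\varepsilon_0$ small, there are $z_1\in[-4,-3]$ and $z_2\in[-2,-1]$ at which $|u|\le1$. At some point between them $u'\le2$. By (A.1) and (A.2),

$$u'(x)\le2+A(x+4)\le Ch(x),\qquad x\ge z_2 .$$

Let $I$ be a component of $\{u>1\}$ meeting $[0,\infty)$. Its left endpoint $y$ satisfies $y\ge z_2$ and $u(y)=1$. Thus

$$u(x)\le1+C\ln\{\Psi(y)/\Psi(x)\},\qquad x\in I .$$

Given $X_1\in I$, the variable $\ln\{\Psi(y)/\Psi(X_1)\}$ is a standard exponential conditioned to lie below a possibly infinite constant. Its mean is at most one, so $\int_If_0u\le(1+C)P_0(I)$. The other components are treated by reflection. Summing proves (A.3).

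*An envelope for $r$.* Put $T=\min\{\Psi,1-\Psi\}$. We claim that

$$r(x)\le C_0\max\{1,d^2/T(x)\},\qquad x\in\mathbb R, \tag{A.4}$$

for a constant $C_0\ge4e^{A/2}$. By reflection, assume $x\ge0$.

On one of the intervals $[x-1,x]$ and $[x,x+1]$ we have $u'(x)(y-x)\le0$ for all $y$. Call it $I$. By (A.1), $r\ge e^{-A/2}r(x)$ on $I$. By (A.2), $P_0(I)\ge(1-e^{-c})\Psi(x)$. If $r(x)\ge4e^{A/2}$, then $f\ge4f_0$ on $I$, and

$$d^2\ge\tfrac14P(I)\ge\tfrac14e^{-A/2}(1-e^{-c})\,r(x)T(x).$$

This proves (A.4).

*Smallness.* For $\varepsilon\le\varepsilon_0$ take $w=\max\{1,\varepsilon^2/T\}$. Since $T(X_1)$ is uniform on $(0,1/2)$, $\mathrm E_0\ln w\le2\varepsilon^2$. If $d<\varepsilon$, then (A.4) gives $r/w\le\min\{r,C_0\}$. For all $r\ge0$,

$$\min\{r,C_0\}^q\le1+q(r-1)+C(\sqrt r-1)^2 .$$

Taking expectations yields $\mathrm E_0(r/w)^q\le1+C\varepsilon^2$. □

## Appendix B. Construction of the examples

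Throughout, $\delta_j=2^{-sj}$ and $L_j=2^{(1-s)j}$ for $j\ge1$.

*Proof of Theorem 6.1.* On $\{0,1,2,\ldots\}$, let $P_0(j)=2^{-j}$ for $j\ge1$. For $\omega\in\{0,1,2\}^{\mathbb N}$ define

$$P_\omega(j)=2^{-j}\exp\{-\omega_jL_j-\Delta(\omega)\},\quad j\ge1,\qquad\Delta(\omega)=\sum_{i:\,\omega_i=1}\delta_i,$$

and put the remaining mass at $0$. Since $P_\omega(0)\le d^2\le2P_\omega(0)$, direct calculation gives

$$K=2\sum_{j:\,\omega_j\ne0}\delta_j,\qquad1-e^{-\Delta}\le d^2\le4\sum_{j:\,\omega_j=1}\delta_j+2\sum_{j:\,\omega_j=2}2^{-j}. \tag{B.1}$$

Under $\pi$, let the $\omega_j$ be independent, taking the values $0,1,2$ with probabilities proportional to $e^{-L_j},1,1$. Then $P_0\in\mathcal S_K$ by (B.1).

Let $\nu_j$ be the number of observations equal to $j$. Under $Q_n^\alpha$ the $\omega_j$ remain independent, with probabilities proportional to

$$e^{-L_j},\qquad e^{-\alpha(L_j\nu_j+n\delta_j)},\qquad e^{-2\alpha L_j\nu_j}. \tag{B.2}$$

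Take $\alpha=1$. Compare with the third weight if $\nu_j=0$, and with the first otherwise. This gives $\pi_n(\omega_j=1)\le e^{-n\delta_j}$ and $\pi_n(\omega_j=2)\le e^{-\nu_j}$. Moreover, $\mathrm E_0e^{-\nu_j}\le\exp\{-n2^{-j-1}\}$. Both posterior bounds follow from (B.1), because

$$\sum_j\delta_je^{-n\delta_j}+\sum_j2^{-j}e^{-n2^{-j-1}}=O(n^{-1}),\qquad\sum_j\delta_je^{-n2^{-j-1}}=O(n^{-s}).$$

Now fix $\alpha<1$, and let $j$ be the least integer with $2^j\ge2n/(1-\alpha)$. The event $\nu_j=1$ has probability at least $n2^{-j}(1-n2^{-j})\ge(1-\alpha)/8$. Also $n\delta_j\le(1-\alpha)L_j/2$.

On this event, the second weight in (B.2) exceeds the other two by factors of at least $e^{(1-\alpha)L_j/2}$ and $e^{\alpha L_j/2}$. So $Q_n^\alpha(\omega_j=1)\to1$ there. By (B.1), $\omega_j=1$ implies $d^2\ge\delta_j/2\ge cn^{-s}$. This proves both lower bounds. The upper bound on the risk is Theorem 2.2 with $m=\lfloor\alpha n/2\rfloor$. □

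The other two examples use rapidly oscillating random densities, a device taken from Barron *et al.* (1999). Let $P_0$ be uniform on $[0,1)$. A function $r\ge0$ on $[0,1)$ with integral at most one determines a law $P$ with $r_P=r$, the missing mass being spread over $[1,2]$.

At *level* $j$, cut $[0,1)$ into $8^j$ equal blocks, and each block into $N$ equal cells. Choose one cell in each block, uniformly and independently. Let $v=1-\rho+\rho N$ on the chosen cells and $v=1-\rho$ elsewhere. For $\alpha\le1$, every realization satisfies

$$\int_0^1v^\alpha=\mu_\alpha(\rho,N):=(1-N^{-1})(1-\rho)^\alpha+N^{-1}(1-\rho+\rho N)^\alpha\le1,$$

with equality to one when $\alpha=1$.

Put $\kappa=s/(1-s)$. The *component* $(b,\rho,N)$ of level $j$ is the law of $r=e^{-\delta_j}v$, given total weight $be^{-\kappa L_j}$. Its *contribution* is the integral of $R_n^\alpha$ against this weighted law. The contribution has expectation

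$$b\exp\{-\kappa L_j-\alpha n\delta_j\}\,\mu_\alpha(\rho,N)^n. \tag{B.3}$$

It equals (B.3) exactly when the observations fall in distinct blocks of level $j$.

Both priors below are normalized sums of two components per level, all with $b\le1$. The first component has $b=1$ and $\rho\le\delta_j$, so that $r\ge e^{-C\delta_j}$ on it. In particular $P_0\in\mathcal S_K$.

Let $2^{J-1}<n\le2^J$ and $\alpha\in[1/2,1]$. The first component of level $J$ contributes at least $e^{-(\kappa+C)L_J}$. By (B.3), the levels with $|j-J|>\ell$ have total expected contribution at most a constant times

$$\exp\{-2^{s\ell}L_J/4\}+\exp\{-\kappa2^{(1-s)\ell}L_J/2\}.$$

For a large fixed $\ell$ we therefore have, for any sequence $\alpha_n\in[1/2,1]$,

$$Q_n^{\alpha_n}(|j-J|\le\ell)\to1. \tag{B.4}$$

With probability at least $1-n^28^{\ell-J}\to1$, formula (B.3) is exact at all these levels.

*Proof of Theorem 6.2.* The function $\psi(i)=\kappa2^{(1-s)i}+2^{-si}$ is strictly convex with minimum at $0$. Choose $\eta\in(0,1/4]$ such that $\psi(i)\ge\psi(0)+2\eta$ for all integers $i\ne0$. Put

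$$\gamma_j=1-\alpha_{2^j},\qquad\rho_j^2=\eta\min\{1,\delta_j/\gamma_j\},$$

and choose $N_j$ with $N_j^{-\gamma_j}\le\delta_j/4$. Use the components $(1,\delta_j,N_j)$ and $(2^{-j},\rho_j,2)$.

At $\alpha=1$, wherever (B.3) is exact, the second component has odds $2^{-j}$ against the first. The first has $K\le C\delta_j$. By (B.4), $\pi_n(K\le C'n^{-s})\to1$.

Now take $n=2^J$ and $\alpha=1-\gamma_J$. For large $J$,

$$\mu_\alpha(\delta_J,N_J)\le1-\alpha\delta_J+N_J^{-\gamma_J}\le1-\delta_J/2 .$$

Jensen's inequality under the density $v$ gives

$$\mu_\alpha(\rho_J,2)=\int v\,v^{-\gamma_J}\ge(1+\rho_J^2)^{-\gamma_J}\ge e^{-\eta\delta_J}.$$

Hence, with probability tending to one, the second component of level $J$ contributes at least $2^{-J}\exp\{-(\psi(0)+\eta)L_J\}$. Every other component with $|j-J|\le\ell$ has expected contribution at most $\exp\{-(\psi(0)+2\eta-o(1))L_J\}$.

By Markov's inequality and (B.4), the second component of level $J$ receives mass tending to one. On it, the set $\{v=1-\rho_J\}$ shows that $d\ge d_{TV}\ge\rho_J/2$. □

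*Proof of Theorem 6.3.* Use the components $(1,0,2)$ and $(1,\delta_j^{1/2},2)$. Log-likelihood ratios are uniformly bounded, and $d^2\le K\le C\delta_j$ at level $j$. By (B.4) the posterior has rate $n^{-s/2}$. Sufficiency follows from Corollary 3.3(ii).

For necessity, let $E$ be the set of laws with non-constant $r$, which is the union of the second components. By (B.3) and (B.4), $\pi_n(E)\to1/2$. The binomial series gives $\mu_\alpha(\rho,2)\le1-\alpha(1-\alpha)\rho^2/2$. Thus, for some $c>0$,

$$Q_n^{\alpha_n}(E)\le\big[1+\exp\{c(1-\alpha_n)n^{1-s}\}\big]^{-1}+o_P(1).$$

Merging in total variation therefore forces $(1-\alpha_n)n^{1-s}\to0$. □
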